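# On spanning tree segmentation with extra trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum spanning tree segmentation problem, each of $n$ customers assigns non-negative costs to the edges of a connected graph on $m+1$ vertices, in which parallel edges are allowed. One has to choose $k$ spanning trees so as to minimize the total cost, where every customer pays for her cheapest tree. Alon and Sudakov showed that unless P=NP no finite approximation ratio can be achieved in polynomial time, even for $k=2$.

Here we determine how far this extends to polynomial time algorithms that may use more than $k$ trees, for every fixed $k\ge2$ and assuming the Exponential Time Hypothesis. With $2^{m^\delta}$ trees, for fixed $0<\delta<1$, the best ratio is $m^{(1-\delta)(k-1)}$, up to an arbitrarily small change in the exponent. With $2m^{k-1}$ trees the ratio $m^{k-1}$ is achievable, and no number of trees polynomial in $m$ improves its exponent. With $m^{k-1}/(\log m)^k$ trees no finite ratio is achievable. The lower bounds hold for paths with parallel edges.

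We also consider simple graphs, for which we show that a finite ratio requires $m^{\Omega(k)}$ trees, unless NP=ZPP.

## 1 Introduction

Segmentation problems were introduced by Kleinberg, Papadimitriou and Raghavan [12]. In such a problem one prepares $k$ solutions of an optimization problem, and each customer takes the one she likes best. We study the following example. Throughout, $k\ge2$ is fixed, $\log$ is to base 2, and graphs may have parallel edges unless they are called simple.

THE MINIMUM SPANNING TREE SEGMENTATION PROBLEM: The input is a connected graph $G=(V,E)$ with $|V|=m+1$, and non-negative cost functions $f_1,\ldots,f_n$ on $E$. The cost of a family $\mathcal F$ of spanning trees is

$$\mathrm{cost}(\mathcal F)=\sum_{i=1}^n\min_{T\in\mathcal F}f_i(T),\qquad\text{where } f_i(T)=\sum_{e\in T}f_i(e).$$

Find a family of at most $k$ trees of minimum cost. This minimum is denoted by OPT.

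Alon and Sudakov [1] proved that deciding whether $\mathrm{OPT}=0$ is NP-hard, even if $k=2$ and $G$ is a path with tripled edges. Since this excludes every finite ratio, the natural way to strengthen it is to give the algorithm more trees. We say that an algorithm *achieves ratio $\lambda$ with $L$ trees* if, whenever $m$ is sufficiently large, it outputs at most $L$ trees whose cost is at most $\lambda\cdot\mathrm{OPT}$. The benchmark is still the best family of $k$ trees. One tree per customer gives ratio 1, and we are mainly interested in bounds that do not depend on the number of customers.

The reduction in [1] is from hypergraph 2-coloring, and it turns $L$ trees of cost zero into a proper $L$-coloring. Together with the theorem of Dinur, Regev and Smyth [8] it therefore excludes any constant number of trees, unless P=NP. Together with the theorem of Khot and Saket [11] it excludes $2^{(\log m)^c}$ trees for some small $c>0$, unless NP has quasi-polynomial time algorithms. We know of no published lower bound that is polynomial in $m$. Related models appear in robust and stochastic optimization under the name $K$-adaptability (see, e.g., [4], [13]).

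Here we find the tradeoff between the number of trees and the ratio, assuming the Exponential Time Hypothesis (ETH) of [10], that 3SAT has no subexponential time algorithm. The table gives the infimum of the exponents $\beta$ for which ratio $m^\beta$ can be achieved by a deterministic polynomial time algorithm.

| Number of trees | Best exponent, under ETH |
|---|---|
| at most $m^{k-1}/(\log m)^k$ | no finite ratio |
| between $2m^{k-1}$ and $2^{m^{o(1)}}$ | $k-1$ |
| $2^{m^\delta}$, for fixed $0<\delta<1$ | $(1-\delta)(k-1)$ |

Thus the conclusion of Alon and Sudakov persists up to about $m^{k-1}$ trees and no further. The ratio then drops to $m^{k-1}$, and any additional gain in its exponent costs $2^{m^{\Omega(1)}}$ trees. The lower bounds, Theorems 3.4 and 3.5, are our main results. The matching algorithms, Theorems 2.1 and 2.2, are unconditional.

In these lower bounds the number of parallel edges is very large compared with $m$. For simple graphs we prove, assuming NP$\ne$ZPP, that no finite ratio can be achieved with $m^{c(k-1)}$ trees, where $c>0$ is an absolute constant, nor with $n^{1-1/k-\epsilon}$ trees (Theorem 4.2).

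Section 2 contains the two algorithms. In Section 3 we construct a consistency test and derive both of the main lower bounds from it. Section 4 deals with simple graphs, and Section 5 lists some open problems.

## 2 Approximation with extra trees

By a *path* we mean a path in which consecutive vertices are joined by a nonempty *bundle* of parallel edges. Its spanning trees are the choices of one edge from each bundle. In this section $T_1,\ldots,T_k$ is an optimal family.

### 2.1 Nested spanning trees

Suppose that $k=2$ and $\mathrm{OPT}=0$. Then all customers who have positive cost on a given edge of $T_1$ can be served by a single tree. This resembles the neighborhood argument of Wigderson [14] for graph coloring, and the method of Blum and Singh [2] for learning functions of $k$ terms. The following algorithm is a weighted form of this idea.

**Algorithm A(k)**

**Input:** A connected graph $G$ and cost functions $f_1,\ldots,f_n$.

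1. For every sequence of $k$ edges put $U(e_1,\ldots,e_k)=\sum_i\min_j f_i(e_j)$.
2. For $j=k-1,\ldots,0$ and every sequence $\sigma$ of $j$ edges, let $T(\sigma)$ be a minimum spanning tree for the weights $e\mapsto U(\sigma,e)$, and let $U(\sigma)$ be its weight.
3. Call the empty sequence *active*. Call $(\sigma,e)$ active if $\sigma$ is active and $e\in T(\sigma)$.

**Output** $T(\sigma)$ for all active $\sigma$ of length less than $k$.

The running time is polynomial, and at most $1+m+\cdots+m^{k-1}$ trees are produced. Using $T_{j+1}$ in place of the minimum spanning tree at each level $j$, we get

$$U(\emptyset)\le\sum_{i=1}^n\ \sum_{e_1\in T_1}\cdots\sum_{e_k\in T_k}\min_jf_i(e_j)\le m^{k-1}\sum_{i=1}^n\min_jf_i(T_j)=m^{k-1}\,\mathrm{OPT}.$$

Let $c_i$ be the cost of customer $i$ in the output. For $\sigma=(e_1,\ldots,e_j)$ put $c_i(\sigma)=\min\{c_i,f_i(e_1),\ldots,f_i(e_j)\}$. If $\sigma$ is active and $j<k$, then $c_i(\sigma)\le c_i\le f_i(T(\sigma))$. Truncation at a fixed value is subadditive, so

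$$c_i(\sigma)=\min\{c_i(\sigma),f_i(T(\sigma))\}\le\sum_{e\in T(\sigma)}c_i(\sigma,e).$$

Applying this $k$ times shows that $c_i$ is at most the sum of $\min_jf_i(e_j)$ over the active sequences of length $k$. Summing over $i$ gives $\sum_ic_i\le U(\emptyset)$. We have proved the following.

**Theorem 2.1** *For every fixed $k\ge 2$, Algorithm A(k) runs in polynomial time and achieves ratio $m^{k-1}$ with $1+m+\cdots+m^{k-1}$ trees, for all $m\ge1$.*

### 2.2 A better ratio via contraction

On a path one can apply Algorithm A(k) to short subpaths, and let each customer combine the results as she wishes. For general graphs we do this inside Borůvka's contraction procedure [3]. Fix a root vertex and an integer $g\ge1$.

**Algorithm B(k,g)**

**Input:** A set $F$ of edges and a nonempty set $S$ of customers. Initially $F=\emptyset$ and $S$ consists of all customers.

1. If $(V,F)$ is connected, **output** one of its spanning trees and return.
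2. Divide the components of $(V,F)$ that do not contain the root into as few groups as possible, each with at most $g$ components.
3. For each group form a path with one bundle for each of its components $X$. This bundle consists of copies of the edges of $G$ leaving $X$. Apply A(k) to this path with the customers $S$.
4. Each customer in $S$ chooses, for each group, her cheapest tree among those produced. For each maximal nonempty set $S'$ of customers with identical choices, recurse with $S'$ and with the union of $F$ and the edges they chose.

After a round, every component not containing the root is a union of at least two earlier such components. So in round $j=0,1,\ldots$ there are at most $m/2^j$ of them, and there are at most $1+\log m$ rounds. The sets $S$ occurring in one round are disjoint, and hence the running time is polynomial. Each group offers at most $(g+1)^{k-1}$ choices, so the number of trees is at most

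$$(g+1)^{(k-1)(2m/g+1+\log m)}.$$

Consider one call. Contract the components of $(V,F)$, choose a spanning tree of the contracted graph inside $T_j$, and orient it towards the root. This assigns to the components $X$ not containing the root *distinct* edges $e_j(X)\in T_j$, where $e_j(X)$ leaves $X$. The optimal values of the path instances in step 3 therefore sum to at most

$$\sum_{\text{groups }Y}\ \sum_{i\in S}\min_j\sum_{X\in Y}f_i(e_j(X))\le\sum_{i\in S}\min_jf_i(T_j).$$

By Theorem 2.1, the edges chosen in one round cost the customers who chose them at most $g^{k-1}\mathrm{OPT}$ in total. Each customer ends with a tree made of edges she chose. Thus the ratio is at most $g^{k-1}(1+\log m)$. Taking $g=\lceil m^{1-\delta}\log^2m\rceil$ gives the following.

**Theorem 2.2** *For every fixed $k\ge2$ and $0<\delta<1$, ratio $O(m^{(1-\delta)(k-1)}(\log m)^{2k-1})$ can be achieved in polynomial time with $2^{m^\delta}$ trees.*

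## 3 The lower bounds

Our starting point is the following theorem of Guruswami, Lin, Ren, Sun and Wu. Their time bound is in fact $\varphi(K)s^{K^{1-o(1)}}$, but a weaker form suffices here.

**Theorem 3.1 ([9], Theorems 1.2 and 4.1)** *Assume ETH. There is a constant $\eta>0$ for which the following problem cannot be solved in time $\varphi(K)s^{O(\log K)}$, for any computable $\varphi$. Given $O(K)$ constraints, each on two of $K$ variables that range over an alphabet $\Sigma$ of size $s$, distinguish between the case that all constraints can be satisfied (YES) and the case that no assignment satisfies more than a fraction $1-\eta$ of them (NO).*

We may assume that $K$ is large, and in particular that there are at most $K^2$ constraints. The symbol $\varphi(K)$ denotes a computable function that may change from line to line.

We will build a path whose edges carry labels, and a test that reads an answer from each of $d$ bundles. In the YES case all answers can be made equal. In the NO case a typical test will see not merely two different answers, but $d/(4K^2)$ of them. The customers will charge an edge according to a hash value of its answer, so a tree that gives many different answers is likely to be charged.

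### 3.1 A code

We need a code in which a random coordinate separates most entries of any short list, even though the list is much longer than the inverse of the rate.

**Lemma 3.2** *Let $P$ be a finite set, let $d\ge2$, and let $0<\rho<1$ be such that $1/\rho$ and $u=\rho|P|$ are integers. There is a map $C:\Sigma\to\Gamma^P$, with $|\Gamma|\le c\,s^{2/u}$, that has the following property. Given a list of at most $d$ elements of $\Sigma$, with repetitions allowed, one can mark some of its entries for each $p\in P$ so that:*

*(a) if $x,y$ are entries unmarked for $p$ and $C(x)_p=C(y)_p$, then $x=y$;*

*(b) for a uniformly random $p$, the expected number of marked entries is at most $2\rho d\log d$.*

*The map can be constructed in time $c\,s^{O(1)}$. Here $c$ is a computable function of $|P|$, $d$ and $\rho$.*

**Proof.** We first find a small code by the standard counting argument for lossless expanders. Put $z=4d\,2^{1/\rho}$ and $b=z^u$. Assign to each of $b$ *letters* an independent uniform word in $[z^2]^P$. For a sequence of $j\le d$ distinct letters, a *collision* is a pair $(\nu,p)$ such that the $\nu$-th letter has the same symbol at $p$ as some earlier letter. Expose the symbols one at a time, letter by letter. Each pair is a collision with conditional probability at most $d/z^2$. Hence the probability of at least $uj$ collisions is at most

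$$2^{j|P|}(d/z^2)^{uj}=(4z)^{-uj}\le(4b)^{-j}.$$

There are at most $b^j$ sequences of length $j$, and $\sum_{j\ge1}4^{-j}<1$. So exhaustive search finds a code in which every such sequence has fewer than $uj$ collisions.

Write the elements of $\Sigma$ as distinct strings of $\lceil\log_bs\rceil$ letters. Let $C(x)_p$ be the sequence of the symbols at $p$ of the letters of $x$. Then $|\Gamma|\le z^2s^{2/u}$.

Given a list, form the prefix tree of its strings. The weight of a node is the number of entries that pass through it. Order the children of each node so that their weights satisfy $w_1\ge\cdots\ge w_j$. Call a child *bad for $p$* if its letter has the same symbol at $p$ as the letter of an earlier sibling. Mark all entries that pass through a bad child. Two different strings separate at two siblings, and if their encodings agree at $p$ then the later sibling is bad. This proves (a).

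Fix a node, and let $\pi_\nu$ be the probability that its $\nu$-th child is bad. Then $\pi_1=0$. For each $\nu\ge2$ the bound on collisions gives $\pi_2+\cdots+\pi_\nu\le\rho\nu\le2\rho(\nu-1)$. The weights are non-increasing, so summation by parts yields

$$\sum_\nu\pi_\nu w_\nu\le2\rho(w_2+\cdots+w_j).$$

A child other than the first has at most half the weight of its parent. Each entry therefore passes through at most $\log d$ such children. Summing over all nodes proves (b). □

### 3.2 Labels and tests

The construction has two integer parameters $R$ and $q$, which will be computable functions of $K$. Here $R=K^{O(1)}$, and $q\ge2K$ is a multiple of $K$. Put

$$d=4K^2R,\qquad m=dq.$$

As in the work of Dinur and Manurangsi [7], we use random sets of constraints. Choose $d$ *views* $W_1,\ldots,W_d$, each consisting of $r=\lceil\ln(4d)/\eta\rceil=O(\log K)$ independent random constraints. The probability that some $K^2$ views all lie in a set containing at most a fraction $1-\eta$ of the constraints is at most

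$$2^{K^2}d^{K^2}(1-\eta)^{rK^2}<1.$$

Thus in time $\varphi(K)$ we can find views such that any $K^2$ of them together contain more than a fraction $1-\eta$ of the constraints. Let $X_l$ be the set of at most $2r$ variables of $W_l$. We may assume that each view is satisfiable, since otherwise the answer is NO.

Take the code $C$ of Lemma 3.2 with $P=[q]^d$ and $\rho=K/q$, so that $u=Kq^{d-1}$. Our path has $m$ bundles, indexed by the pairs $(l,\alpha)\in[d]\times[q]$. A *label* of the bundle $(l,\alpha)$ consists of

- an assignment $(x_v)_{v\in X_l}$ that satisfies $W_l$, and
- for each variable $v\notin X_l$, an arbitrary table $y_v:\{p\in P:p_l=\alpha\}\to\Gamma$.

The tables have at most $u$ entries in total. So each bundle has at most $s^{2r}|\Gamma|^u\le\varphi(K)s^{2r+2}$ labels.

A random *test* is generated as follows. Choose $\alpha_1,\ldots,\alpha_d\in[q]$ uniformly and independently. For each variable $v$ define a point $p^v\in P$: its $l$-th coordinate is $\alpha_l$ if $v\notin X_l$, and is a new independent uniform element of $[q]$ if $v\in X_l$. The test *visits* the $d$ bundles $(l,\alpha_l)$. The *answer* of a label of the visited bundle $(l,\alpha_l)$ is the vector in $\Gamma^K$ whose $v$-th entry is

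$$C(x_v)_{p^v}\ \text{ if }v\in X_l,\qquad y_v(p^v)\ \text{ if }v\notin X_l.$$

**Lemma 3.3** *(i) In the YES case one can choose a label for each bundle so that in every test all $d$ answers are equal.*

*(ii) In the NO case, fix any label for each bundle. With probability at least $1-8K^2(\log d)/q$, a random test has the property that every $d/2$ of the visited bundles give at least $R$ distinct answers.*

**Proof.** For (i), take a satisfying assignment $x$, and use its restrictions together with the tables $y_v(p)=C(x_v)_p$. We call these the *true labels*.

For (ii), fix a variable $v$ and condition on the numbers $\alpha_l$ with $v\in X_l$. This determines the list of values that the corresponding visited bundles assign to $v$. The point $p^v$ uses none of these numbers, so it is still uniform in $P$. Mark the entries of the list as in Lemma 3.2, for $p=p^v$.

Do this for every $v$, and call a visited bundle marked if one of its entries is marked. The expected number of marked bundles is at most $K\cdot2\rho d\log d$. By Markov's inequality, with probability at least $1-8K^2(\log d)/q$ fewer than $d/4$ bundles are marked.

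By Lemma 3.2(a), two unmarked bundles with the same answer agree on every variable that belongs to both of their views. If $K^2$ unmarked bundles had the same answer, a single assignment would satisfy $K^2$ views, which is impossible in the NO case. Any $d/2$ visited bundles include at least $d/4$ unmarked ones, and these give at least $d/(4K^2)=R$ distinct answers. □

Finally we fix the hash functions. Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max\{|\Gamma|^K,R,2k\}$ elements, and identify the answers with distinct elements of $\mathbb F$. Let $\mathcal H$ be the set of polynomials of degree less than $R$ over $\mathbb F$. The values of a random $h\in\mathcal H$ at any $R$ distinct answers are independent and uniform.

In both reductions below, a customer is specified by at most $9m$ tests and at most $9km$ members of $\mathcal H$. There is one customer for each possible choice, so for a uniformly random customer all these objects are independent. There are at most $\varphi(K)$ tests, and $|\mathcal H|\le\varphi(K)s^{2R/q^{d-1}}$. For large $K$ we have $18kmR\le q^{d-1}$, and hence $n\le\varphi(K)s$. Both instances can therefore be constructed in time $\varphi(K)s^{O(\log K)}$, and any polynomial time algorithm runs on them within a bound of the same form.

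### 3.3 The approximation ratio

Fix $0<\delta<1$ and $\epsilon>0$. By slightly increasing $\delta$ and decreasing $\epsilon$ we may assume that $\delta$ is rational. Let $a>5k/\epsilon$ be an integer, and put

$$R=K^a,\qquad q=K^3,\qquad t=3\lceil m^\delta\rceil+3.$$

Then $m=4K^{a+5}$ and $t\le9m^\delta$. Fix a set $Z\subseteq\mathbb F$ with $1/R\le|Z|/|\mathbb F|\le2/R$.

Each bundle has one *neutral* edge, and one edge for each pair consisting of a label and a color $c\in[k-1]$. A *probe* is a test together with functions $h_1,\ldots,h_{k-1}\in\mathcal H$. It *hits* an edge of color $c$ if the test visits the bundle of the edge and $h_c$ maps the answer of its label into $Z$. A customer is a sequence of $t$ probes. She pays 1 for a neutral edge, $m$ for an edge hit by one of her probes, and 0 for any other edge.

Consider first the YES case. For $c<k$ let $T_c$ consist of the true labels with color $c$, and let $T_k$ consist of the neutral edges. Every customer pays $m$ for $T_k$. In each test all true labels give the same answer. So, given the tests of a random customer, the tree $T_c$ is hit with probability at most $2t/R$, independently for the $k-1$ colors. Hence

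$$\mathrm{OPT}\le nm\,(2t/R)^{k-1}.\tag{1}$$

Now consider the NO case, and fix a spanning tree $T$. If $T$ has at least $m/8$ neutral edges, every customer pays at least $m/8$ for it. Suppose that it has fewer. A test visits each bundle with probability $1/q$, so the expected number of visited bundles in which $T$ is neutral is less than $d/8$. This number exceeds $d/2$ with probability at most $1/4$.

Apply Lemma 3.3(ii) to the labels of $T$, using arbitrary labels where $T$ is neutral. For large $K$ its failure probability is at most $1/4$. Thus, with probability at least $1/2$, the visited bundles contain $R$ non-neutral edges of $T$ with distinct answers. Apply to each of these answers the hash function belonging to the color of its edge. The resulting $R$ values are independent and uniform, so they all avoid $Z$ with probability at most $(1-1/R)^R\le1/2$. A random probe therefore hits $T$ with probability at least $1/4$.

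It follows that for every tree, the fraction of customers who pay less than $m/8$ for it is at most $(3/4)^t\le2^{-m^\delta-1}$. Consequently every family $\mathcal F$ of at most $2^{m^\delta}$ trees satisfies

$$\mathrm{cost}(\mathcal F)\ge nm/16.\tag{2}$$

Since $R\ge m^{1-5/a}/4$, the quotient of the bounds in (2) and (1) is

$$\frac1{16}\left(\frac R{2t}\right)^{k-1}=\Omega\!\left(m^{(1-\delta-5/a)(k-1)}\right).$$

For large $K$ this exceeds $m^{(1-\delta)(k-1)-\epsilon}$. An algorithm with the latter ratio would thus distinguish between the two cases of Theorem 3.1, by comparing the cost of its output with $nm/16$. This proves the following theorem, whose last assertion is obtained by taking $\delta$ small.

**Theorem 3.4** *Assume ETH, and fix $k\ge2$, $0<\delta<1$ and $\epsilon>0$. No polynomial time algorithm achieves ratio $m^{(1-\delta)(k-1)-\epsilon}$ with $2^{m^\delta}$ trees, even on paths with parallel edges. In particular, none achieves ratio $m^{k-1-\epsilon}$ with $2^{m^{o(1)}}$ trees.*

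### 3.4 The number of trees

In the previous subsection $d$ was almost as large as $m$. We now go to the other extreme, and put

$$a=5k,\qquad R=4kK^a,\qquad q=K2^{K^a}.$$

Partition $\mathbb F$ into sets $Z_1,\ldots,Z_k$, each of size at least $|\mathbb F|/(2k)$.

Each bundle has one edge for each pair consisting of a label and a color $c\in[k]$. A probe is now a test together with a single $h\in\mathcal H$. It hits an edge of color $c$ if the test visits its bundle and $h$ maps the answer of its label into $Z_c$. A customer is a sequence of $k-1$ probes. She pays 1 for an edge hit by one of her probes, and 0 for any other edge.

In the YES case let $T_c$, for $c\in[k]$, consist of the true labels with color $c$. Each probe hits exactly one of these $k$ trees. A customer has only $k-1$ probes, so $\mathrm{OPT}=0$.

In the NO case fix a spanning tree $T$. By Lemma 3.3(ii), for large $K$ the probability that a random probe misses $T$ is at most

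$$\frac{8K^2\log d}{q}+\left(1-\frac1{2k}\right)^R\le\frac{9K^2\log d}{q}=\frac{9K^2d\log d}{m}\le\frac{K^{a+5}}m.$$

The probes of a random customer are independent. Moreover, $(a+5)(k-1)<ak$ and $\log m\ge K^a$. So the fraction of customers who pay nothing for $T$ is at most

$$\left(\frac{K^{a+5}}m\right)^{k-1}<\frac{(\log m)^k}{m^{k-1}}.$$

Hence every family of at most $m^{k-1}/(\log m)^k$ trees has positive cost. An algorithm with a finite ratio must return cost zero in the YES case, and Theorem 3.1 gives the following.

**Theorem 3.5** *Assume ETH, and fix $k\ge2$. No polynomial time algorithm achieves any finite ratio with $m^{k-1}/(\log m)^k$ trees, even on paths with parallel edges and costs in $\{0,1\}$.*

## 4 Simple graphs

A path can be made simple by subdividing every edge, keeping the costs on one half and giving the other half cost zero. A spanning tree of the new graph contains both halves of one edge from each bundle. Conversely, every spanning tree of the path extends at no cost. So the minimum cost of $L$ trees is unchanged, for every $L$.

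Subdivision turns edges into vertices, and we therefore need a construction in which the bundles are only polynomially large. We use the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra.

**Theorem 4.1 ([5]; see [6], Theorem 1.5)** *There is a constant $D$ with the following property. Put $\sigma=2^{-\sqrt{\log N}}$. A 3SAT formula of size $N$ can be transformed in polynomial time into at most $N^D$ constraints, each on at most $D$ variables, over an alphabet of size at most $\sigma^{-D}$. If the formula is satisfiable, so are the constraints. Otherwise no assignment satisfies more than a fraction $\sigma$ of them.*

Let $a\ge2$ be a fixed integer and let $N$ be large. Put $w=N^D$, $q=w^a$ and $R=\lceil k\ln q\rceil$. Following the disperser method of Zuckerman [15], choose $q$ views, each consisting of $r=\lceil2\log(4q)/\log(1/\sigma)\rceil$ independent random constraints. Except with probability at most $2^wq^w\sigma^{rw/2}\le2^{-w}$, any $w$ views together contain more than a fraction $\sqrt\sigma$ of the constraints.

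The path has a bundle for each nonempty set of at most $D+1$ views. Its edges are the pairs $(x,c)$, where $c\in[k]$ and $x$ is an assignment to the variables of these views that satisfies all their constraints. If some bundle is empty, the formula is unsatisfiable and we stop. Since $\sigma^{-r}\le(4q)^2/\sigma$, the path has at most $q^{B}$ edges for large $N$, where $B$ is an absolute constant.

Choose $n=q^k$ independent random customers. Each has $k-1$ independent pairs $(W,h)$, where $W$ is a uniform view and $h$ is a uniform function from the assignments to the variables of $W$ into $[k]$. She pays 1 for an edge $(x,c)$ if, for one of her pairs, the bundle contains $W$ and $h(x|_W)=c$. She pays 0 otherwise. If the formula is satisfiable then, as in Subsection 3.4, $\mathrm{OPT}=0$ for every outcome of the random choices.

Suppose that the formula is unsatisfiable and that the views have the property above. Fix a spanning tree $T$. Call a view $W$ *poor* if the edges of $T$ in the bundles containing $W$ induce fewer than $R$ distinct assignments on $W$. We claim that fewer than $w$ views are poor.

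Assume not. For each variable that occurs in a poor view, fix one poor view containing it. Give the variable an independent random value among the fewer than $R$ values that it takes in the assignments induced on that view. Consider a constraint of a poor view $W$, and the bundle formed by $W$ and the views fixed for the variables of this constraint. The edge of $T$ in this bundle satisfies the constraint using values from our lists. So the random assignment satisfies the constraint with probability at least $R^{-D}$. The expected fraction of satisfied constraints is thus at least $\sqrt\sigma R^{-D}$. This exceeds $\sigma$, since $R=O(\log N)$, and the contradiction proves the claim.

A *record* of $T$ lists the poor views and, for each other view, $R$ distinct induced assignments, each with the color of an edge of $T$ that induces it. There are $2^{O(q\log^2q)}$ possible records. Say that a customer *fits* a record if, for each of her pairs $(W,h)$, either $W$ is poor or $h$ maps none of the $R$ listed assignments to its listed color. A customer who pays nothing for $T$ fits its record. A random customer fits a fixed record with probability at most

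$$\left(\frac wq+\left(1-\frac1k\right)^R\right)^{k-1}\le\left(\frac{2w}q\right)^{k-1}.$$

Put $\mu=n(2w/q)^{k-1}$, and note that $\mu\ge qw$. By the Chernoff bound, the probability that at least $6\mu$ customers fit a fixed record is at most $2^{-6\mu}$. Since $\log^2q=o(w)$, with probability $1-o(1)$ this happens for no record. In that case every family of cost zero has at least

$$\frac n{6\mu}=\frac16\left(\frac q{2w}\right)^{k-1}=\Omega\!\left(n^{(1-1/a)(1-1/k)}\right)$$

trees. For large $a$ this exceeds $n^{1-1/k-\epsilon}$. For $a=2$ it is $\Omega(q^{(k-1)/2})$, while the subdivided graph has $O(q^B)$ vertices. An algorithm that achieves a finite ratio with fewer trees would place 3SAT in coRP, which implies NP=ZPP. We obtain the following, with $c=1/(3B)$.

**Theorem 4.2** *There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$ and $\epsilon>0$, unless NP=ZPP. No polynomial time algorithm achieves a finite ratio with $m^{c(k-1)}$ trees, and none does so with $n^{1-1/k-\epsilon}$ trees, even on simple series-parallel graphs with costs in $\{0,1\}$.*

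## 5 Concluding remarks

In Section 3 the number $m$ depends only on $K$. Theorems 3.4 and 3.5 therefore also apply to algorithms whose running time is an arbitrary computable function of $m$ times a polynomial in the input size.

The number of trees needed for a finite ratio has been determined, under ETH, up to a factor $O((\log m)^k)$. It would be interesting to remove this factor. For $k=2$ Algorithm A uses $|V|$ trees, and we do not know whether $o(|V|)$ trees suffice.

For simple graphs, Theorems 2.1 and 4.2 show that this number is $m^{\Theta(k)}$, unless NP=ZPP. Our arguments determine neither the exact exponent nor the best ratio for such graphs.

One may also measure the number of trees in terms of $n$ alone. Divide the customers into groups of size about $\log n$, and try all partitions of each group into $k$ segments. This achieves ratio 1 with $O(n/\log n)$ trees in polynomial time. It remains open whether a finite ratio can be achieved with $n^{1-\gamma}$ trees for some $\gamma=\gamma(k)>0$.

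## References

[1] N. Alon and B. Sudakov, On two segmentation problems, *J. Algorithms* 33 (1999), 173-184.

[2] A. Blum and M. Singh, Learning functions of $k$ terms, *Proc. of the 3rd COLT* (1990), 144-153.

[3] O. Borůvka, O jistém problému minimálním, *Práce Moravské Přírodovědecké Společnosti* 3 (1926), 37-58.

[4] C. Buchheim and J. Pruente, K-adaptability in stochastic combinatorial optimization under objective uncertainty, *European J. Operational Research* 277 (2019), 953-963.

[5] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, *Computational Complexity* 20 (2011), 413-504.

[6] I. Dinur, P. Harsha and G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, *Proc. of the 47th ACM STOC* (2015); arXiv:1505.06362.

[7] I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, *Proc. of the 9th ITCS* (2018); arXiv:1805.03867.

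[8] I. Dinur, O. Regev and C. Smyth, The hardness of 3-uniform hypergraph coloring, *Combinatorica* 25 (2005), 519-535.

[9] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH, arXiv:2404.08870.

[10] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Computer and System Sciences* 62 (2001), 367-375.

[11] S. Khot and R. Saket, Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors, *SIAM J. Computing* 46 (2017), 235-271.

[12] J. Kleinberg, C. Papadimitriou and P. Raghavan, Segmentation problems, *J. ACM* 51 (2004), 263-280.

[13] J. Kurtz, Approximation guarantees for min-max-min robust optimization and $k$-adaptability under objective uncertainty, *SIAM J. Optimization* 34 (2024), 2121-2149.

[14] A. Wigderson, Improving the performance guarantee for approximate graph coloring, *J. ACM* 30 (1983), 729-735.

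[15] D. Zuckerman, On unapproximable versions of NP-complete problems, *SIAM J. Computing* 25 (1996), 1293-1304.
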